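\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ante}{\alpha_{\mathrm{ante}}}
\newcommand{\post}{\alpha_{\mathrm{post}}}

\title{Inside versus Outside the Ball:\\
The Price of Beating Dictatorship in Egalitarian Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mechanism receives the locations of $n$ strategic agents in $\R^d$ and places one facility. It must be strategyproof in expectation, and it is judged by the maximum expected distance to an agent (\emph{ex-ante}) or by the expected maximum distance (\emph{ex-post}). A dictator has approximation ratio $2$ for both objectives.

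For the plane, Barak and Talgam-Cohen gave a mechanism with ex-ante ratio $1.598$, and lower bounds of $1.09$ (ex-ante) and $1.605$ (ex-post). Their mechanism may place the facility outside the minimum enclosing ball of the reports. We show that, for large $n$, every constant improvement over $2$ must do so.

\begin{enumerate}
\item \textbf{Lower bound in every dimension $d\ge2$.} If the expected distance from the facility to the minimum enclosing ball is always at most $\eps$ times its radius, then both ratios are at least $2-O(\eps)-O(n^{-c})$, where $c>0$ is a (very small) absolute constant. In particular, among ex-post Pareto efficient mechanisms, dictatorship is optimal as $n\to\infty$, already in the plane. For the ex-ante objective in the plane, the linear dependence on $\eps$ is tight.

\item \textbf{Upper bound for $n$ agents.} We give an ex-post Pareto efficient mechanism with ratio $2-\Omega(n^{-4/5}/\log n)$ for both objectives in every dimension. The best previous dimension-free guarantees were $2-\Theta(1/n)$. Hence, for $d\ge2$, the optimal ratio of mechanisms that stay in the ball is $2-n^{-\Theta(1)}$.
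\end{enumerate}
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

In egalitarian facility location, agents report points in Euclidean space and a planner wants a facility whose farthest agent is as close as possible. The optimal facility is the center of the minimum enclosing ball of the reports, but agents can manipulate this center. Following a fixed agent (a \emph{dictator}) is strategyproof and loses a factor of $2$. On the line, no deterministic strategyproof mechanism does better, while a lottery achieves $3/2$~\cite{PT13}.

Barak and Talgam-Cohen~\cite{BT26} distinguish two ways to evaluate such a lottery. The usual \emph{ex-post} cost is the expectation of the maximum distance. Their \emph{ex-ante} cost is the maximum of the expected distances. For the ex-ante cost they obtain ratio $1$ on the line and $1.598$ in the plane. They also prove a lower bound of $2-O(1/\sqrt d)$ for both costs in $\R^d$. In the plane their lower bounds are much smaller: $1.09$ ex-ante and $1.605$ ex-post.

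\paragraph{Inside versus outside the ball.}
Their two mechanisms differ in an important way. On the line, the facility is the leftmost or the rightmost report. In the plane, the \emph{Random Rotated Corner} mechanism (RRC) returns a random corner of the bounding box of the reports, taken with respect to random orthogonal axes. Such a corner can be a location that nobody wants.

\begin{example}
Place many agents evenly on the unit circle. RRC returns a point at distance about $\sqrt2$ from the center. Once the coins are tossed, every agent strictly prefers to move the facility radially inward to the circle.
\end{example}

A planner may find it hard to commit to a decision that all agents would vote to overturn. The standard safeguard is \emph{ex-post Pareto efficiency}, which here means that the facility always lies in the convex hull of the reports. A weaker requirement is that it lies in their minimum enclosing ball. This still guarantees a $2$-approximation in every realization. It also admits the two-agent $\sqrt2$-approximation of~\cite{BT26,GKSS26,NPS26}, which leaves the convex hull but not the ball.

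\begin{question}\label{q:one}
Can the factor $2$ be improved by a constant in the plane without leaving the minimum enclosing ball? If not, how far outside must the facility go?
\end{question}

The \emph{centroid mechanism} stays in the convex hull and has ex-post ratio $2-1/n$ in every dimension~\cite{TYZ20}. Hastings and Ivkov~\cite{HI26} ask whether this ratio is optimal. Nguyen, Perotin and Simon~\cite{NPS26} improve the coefficient of $1/n$ in dimensions $2$ and $3$.

\begin{question}\label{q:two}
Can a mechanism improve on the factor $2$ by more than $O(1/n)$ in all dimensions?
\end{question}

\subsection{Our results}

Table~\ref{tab:results} lists the bounds for mechanisms that stay in the ball.

\begin{table}[h]
\centering\small
\begin{tabular}{cccc}
\hline
Objective & Dimension & Lower bound & Upper bound\\
\hline
Ex-ante & $1$ & $1$ & $1$~\cite{BT26}\\
Ex-post & $1$ & $3/2$~\cite{PT13} & $3/2$~\cite{PT13}\\
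Both & every $d\ge2$ & $2-O(n^{-c})$ (Theorem~\ref{thm:lb}) & $2-\Omega\bigl(n^{-4/5}/\log n\bigr)$ (Theorem~\ref{thm:ub})\\
\hline
\end{tabular}
\caption{Mechanisms that are strategyproof in expectation and stay in the minimum enclosing ball. The same bounds hold for those that stay in the convex hull. The best previous lower bounds we know for either class in the plane are the general ones, $1.09$ and $1.605$.}
\label{tab:results}
\end{table}

The \emph{overshoot} of a mechanism is the worst-case expected distance from its output to the minimum enclosing ball, in units of the radius. Our main result (Theorem~\ref{thm:lb}) is that, for $d\ge2$, a mechanism that is strategyproof in expectation and has overshoot $\eps$ has ratio at least
\[
2-C\eps-Cn^{-c}
\]
for both objectives. The constants $C,c>0$ are absolute, though our proof makes $C$ very large and $c$ very small. We assume no anonymity, continuity or invariance.

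This answers Question~\ref{q:one}. For Pareto efficient mechanisms and unbounded $n$, the optimal ex-ante ratio jumps from $1$ on the line to $2$ in the plane. Moreover, in the plane the best ex-ante ratio with overshoot $\eps\le\sqrt2-1$ and unbounded $n$ is $2-\Theta(\eps)$ (Corollary~\ref{cor:tradeoff}). So a lottery between RRC and a dictator trades overshoot for fairness at the best possible rate, up to a constant factor.

Our second result answers Question~\ref{q:two} affirmatively. The \emph{Power-Weighted Dictator} mechanism is strategyproof in expectation and always returns a report or the midpoint of two reports. Its ratio is $2-\Omega(n^{-4/5}/\log n)$ for both objectives in every dimension (Theorem~\ref{thm:ub}). In particular, the term $n^{-c}$ in our lower bound cannot be replaced by $1/n$.

\subsection{Further related work}

\paragraph{Lower bounds in Euclidean space.}
The planar ex-post bound was raised from $1.118$~\cite{BGS24} to $1.577$~\cite{GKSS26} and to $1.605$~\cite{BT26,NPS26}. In $\R^d$, the ex-post ratio is at least $2-e^{-\Theta(\sqrt d)}-O(n^{-2/(d-1)})$~\cite{HI26}; see also~\cite{NPS26}. These bounds apply whatever the overshoot, so ours does not subsume them. None of them approaches $2$ in a fixed dimension.

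\paragraph{Efficiency and stronger incentive requirements.}
Peters, van der Stel and Storcken~\cite{PSS92} characterize the deterministic mechanisms that are anonymous, Pareto efficient and strategyproof. Tang, Yu and Zhao~\cite{TYZ20} show that unanimous, translation-invariant, group-strategyproof lotteries are governed by two dictators. Neither result covers individual strategyproofness in expectation.

\paragraph{Origins of the techniques.}
Repeatedly splitting a cluster of colocated agents goes back to the lower bound for trees of Alon et al.~\cite{AFPT10}. It underlies the Euclidean bounds of~\cite{BT26,HI26,NPS26}, and a triangular split appears in~\cite{BT26,NPS26}. We also use the distance-doubling misreport of~\cite{PT13}. Our small sideways splits are reminiscent of Spencer's balancing game~\cite{Spe77} and the curvature game of Kohn and Serfaty~\cite{KS06}. Our mechanism borrows the lottery over endpoints and midpoint from~\cite{PT13}, and sampling by distance from the two-facility Proportional mechanism of~\cite{LSWZ10}. To our knowledge, the inversion and the sweep described below have not been used for this problem.

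\subsection{Paper organization}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:overview} outlines the arguments. Section~\ref{sec:lb} proves the lower bound, with an elementary calculation deferred to Appendix~\ref{sec:appendix}. Section~\ref{sec:ub} contains the upper bounds, and Section~\ref{sec:discussion} discusses their limits.

\section{Preliminaries}\label{sec:prelim}

\paragraph{The problem.}
A profile is a tuple $P=(p_1,\dots,p_n)$ of points in $\R^d$, with $n\ge2$. The Euclidean norm is $\norm{\cdot}$. A mechanism $M$ maps $P$ to a random point $Y_P$, and we write $D_P(u):=\E\norm{Y_P-u}$. The minimum enclosing ball of $P$ is $B(P)$, and its radius is $\OPT(P)$. All suprema below range over profiles with $\OPT(P)>0$.

\begin{definition}[Strategyproofness]
$M$ is \emph{strategyproof in expectation} if $D_P(p_i)\le D_{P'}(p_i)$ whenever $P'$ differs from $P$ only in the report of agent $i$.
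\end{definition}

\begin{definition}[Approximation ratios]
The ex-ante and ex-post ratios of $M$ are
\[
\ante(M):=\sup_P\frac{\max_i D_P(p_i)}{\OPT(P)},\qquad
\post(M):=\sup_P\frac{\E[\max_i\norm{Y_P-p_i}]}{\OPT(P)}.
\]
\end{definition}
Clearly $\ante(M)\le\post(M)$.

\begin{definition}[Overshoot]
The overshoot of $M$ is
\[
\omega(M):=\sup_P\frac{\E[\operatorname{dist}(Y_P,B(P))]}{\OPT(P)}.
\]
\end{definition}
Ex-post Pareto efficient mechanisms have overshoot $0$.

\paragraph{Other notation.}
We identify $\R^2$ with the span of the first two coordinates of $\R^d$. Let
\[
e(\theta):=(\cos\theta,\sin\theta),\qquad t(\theta):=(\sin\theta,-\cos\theta),\qquad e_1:=e(0).
\]
Then $\frac{d}{d\theta}t(\theta)=e(\theta)$ and $\ip{t(\theta)}{e(\theta')}=\sin(\theta-\theta')$. The \emph{wedge} is the convex cone
\[
W:=\{(u_1,u_2)\in\R^2:|u_2|\le u_1\}.
\]
Any two vectors in $W$ have a nonnegative inner product.

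\section{Technical overview}\label{sec:overview}

\paragraph{Inversion.}
We keep one agent at the origin. The \emph{gain} of another agent is the fraction of her distance to the origin that the mechanism saves her. If she and the origin span a diameter of the minimum enclosing ball and her gain is $g$, the ratio is at least $2-2g$. We drive this gain towards $0$.

We work after inversion in the unit sphere. Balls with the origin on their boundary become half-spaces. The gain becomes a concave function, namely a constant minus a weighted average of distances to the inverted facility.

\paragraph{Reducing the gain via a triangle.}
Split a cluster among the vertices of a triangle around it. At some vertex the gain drops by a constant factor, for any strategyproof mechanism. This step cannot simply be repeated, because the chosen vertex need not be the endpoint of a diameter.

\paragraph{Restoring the position via a sweep.}
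Small overshoot lets us bring the cluster back to such a position at almost no cost. One extra report turns a supporting half-space through the cluster into the inverted minimum enclosing ball. Moving along the outer normal of this half-space leads away from all of its points, which suggests that the gain cannot increase. We therefore turn the half-space slowly about a pivot and move the cluster with its boundary.

The difficulty is that the mechanism responds after each move, and may put the facility exactly at the new position. To prevent this, each forward step of length $\tau$ also splits the cluster sideways by $\pm\delta$. The error per step is then $O(\tau^2/\delta)$. With $J$ steps, $\tau\le 1/J$ and $\delta=J^{-2/3}$, both the total error and the total sideways variance are $O(J^{-1/3})$.

\paragraph{Keeping errors proportional to the gain.}
Polynomial dependence on $n$ and linear dependence on the overshoot require $J$ to be a constant. The errors must therefore shrink along with the gain. We show that no agent near the cluster has a noticeably negative gain. We then use concavity, and one more auxiliary report per step, to bound the errors by a multiple of the cluster's own gain.

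\paragraph{Beating $2-\Theta(1/n)$ via distance weights.}
Our mechanism usually follows agent $1$. Otherwise it selects an agent with probability proportional to a power $\nu<1/2$ of her distance from agent $1$. A lone distant agent thus receives weight far above $1/n$. Exaggerating her distance raises her weight, but it moves her own outcome away by enough to cancel the benefit.

\section{Lower bound for mechanisms with small overshoot}\label{sec:lb}

\begin{thm}\label{thm:lb}
There are absolute constants $C,c>0$ such that, for all $d\ge2$ and $n\ge2$, every mechanism $M$ for $n$ agents in $\R^d$ that is strategyproof in expectation satisfies
\[
\post(M)\ge\ante(M)\ge2-C\,\omega(M)-Cn^{-c}.
\]
\end{thm}

Fix such a mechanism and let $\eps:=\omega(M)$. Since we will take $C\ge2$, we may assume $\eps\le1$.

\paragraph{Proof idea.}
The construction proceeds in rounds, each consisting of a triangle step and a sweep. A round shrinks both the cluster and its gain by constant factors, until the gain is $O(\eps)$. There are enough agents for $\Omega(\log n)$ rounds.

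\paragraph{Inverted coordinates.}
For $z\ne0$ let $z^*:=z/\norm z^2$. Then $(z^*)^*=z$, and expanding squares gives the classical identity
\[
\norm{z^*-Z^*}=\frac{\norm{z-Z}}{\norm z\,\norm Z}.
\]
In every profile of this section, agent $1$ reports the origin and all other agents report nonzero points of $\R^2$. The facility may lie anywhere in $\R^d$. Let $P^*$ be the multiset of inverses of the nonzero reports. \emph{From now on, an agent ``at $z$'' is one who reports $z^*$.}

For a facility $y\neq 0$, define
\[
g_y(z):=\frac{\norm{y^*}-\norm{z-y^*}}{\norm{y^*}},
\]
and let $g_0\equiv0$. By the identity above, for every $y\in\R^d$ and $z\neq0$,
\begin{equation}\label{eq:g}
g_y(z)=1-\norm z\,\norm{z^*-y}.
\end{equation}
We track the gain shifted by $\eps$, that is, $V_P(z):=\eps+\E[g_{Y_P}(z)]$. This is finite because the overshoot is finite. By~\eqref{eq:g},
\begin{equation}\label{eq:V}
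V_P(z)=1+\eps-\frac{D_P(z^*)}{\norm{z^*}}\qquad(z\ne0).
\end{equation}

For $a\neq0$, let $H_a:=\{Z\in\R^d:\ip Za\ge\norm a^2\}$, and let $B_a:=\{y\in\R^d:\norm y^2\le\ip y{a^*}\}$ be the ball with diameter $[0,a^*]$. A nonzero point $y$ lies in $B_a$ if and only if $y^*\in H_a$. We say that $P$ is \emph{anchored at $a$} if $a\in P^*\subseteq H_a$.

\begin{lem}[Basic properties]\label{lem:basic}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item $V_P$ is concave and at most $2$.
\item If $P'$ is obtained from $P$ by moving any number of agents who are at $z$, then $V_{P'}(z)\le V_P(z)$.
\item If $P$ is anchored at $a$, then $B(P)=B_a$ and $\ante(M)\ge2-2V_P(a)$.
\item If $P^*\subseteq\frac23e_1+W$, then $V_P(z)\ge0$ for every $z\in P^*$ with $\norm{z-e_1}\le\frac13$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Each $g_y$ is concave and at most $1$.

(ii) Move the agents one at a time, as in~\cite[Lemma~3.3]{GKSS26}. Each move is a possible misreport of an agent whose true location is $z^*$, so it cannot decrease the expected distance to $z^*$. Now apply~\eqref{eq:V}.

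(iii) All reports lie in $B_a$, and both ends of its diameter $[0,a^*]$ are reported. Hence $B(P)=B_a$ and $\OPT(P)=\norm{a^*}/2$. By~\eqref{eq:V}, $D_P(a^*)/\OPT(P)=2(1+\eps-V_P(a))$.

(iv) Let $u:=\ip z{e_1}\le\frac43$. From $\norm{z-e_1}^2\le\frac19$ we get $\frac12\norm z^2\le u-\frac49\le\frac23u$. Since $z\in W$, every $z'\in P^*$ satisfies $\ip{z'}z\ge\frac23u$. Thus $P^*\subseteq H_{z/2}$.

Move one agent from $z$ to $z/2$. The resulting profile $P'$ is anchored at $z/2$, so $B(P')$ has center $z^*$ and radius $\norm{z^*}$. The overshoot bound gives $D_{P'}(z^*)\le(1+\eps)\norm{z^*}$. By (ii), $V_P(z)\ge V_{P'}(z)\ge0$.
\end{proof}

\paragraph{Gain reduction via a triangle.}
The next inequality holds for every facility location. What matters is that the weights sum to more than $1$.

\begin{lem}[Triangle step]\label{lem:triangle}
Let $w_0,w_1,w_2\in\R^2$ be non-collinear, with centroid $x$. There are $\xi>0$ and weights $\mu_0,\mu_1,\mu_2>0$ with sum $1+\xi$, depending only on the triangle, such that
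\[
\sum_{i=0}^2\mu_i\,g_y(w_i)\le g_y(x)\qquad\text{for all }d\ge2\text{ and all }y\in\R^d.
\]
\end{lem}

\begin{proof}
Choose real numbers $\lambda_i$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_iw_i=0$. Define
\[
F(Z):=\frac13\sum_i\norm{w_i-Z}-\norm{x-Z},\qquad
F_0(Z):=\sum_i\lambda_i\norm{w_i-Z}-\norm Z.
\]
These functions depend only on the projection of $Z$ to $\R^2$ and on its distance from $\R^2$. So it suffices to consider $Z\in\R^3$.

Let $u=Z/\norm Z$, and let $z_\perp$ be the component of $z$ orthogonal to $u$. For bounded $z$, uniformly in $u$, as $\norm Z\to\infty$,
\[
\norm{z-Z}=\norm Z-\ip zu+\frac{\norm{z_\perp}^2}{2\norm Z}+O(\norm Z^{-2}).
\]
The first two terms cancel in both $F$ and $F_0$. Therefore $|F_0(Z)|\le c_0/(1+\norm Z)$ for some $c_0>0$ and all $Z$, and
\[
F(Z)=\frac1{6\norm Z}\sum_i\norm{(w_i-x)_\perp}^2+O(\norm Z^{-2}).
\]
The vectors $w_i-x$ span a plane, so the last sum is positive for each unit vector $u$. By compactness it is bounded away from $0$. Also $F(Z)>0$ for every $Z$, since equality in the triangle inequality would make the $w_i$ collinear. By continuity, $F(Z)\ge c_1/(1+\norm Z)$ for some $c_1>0$ and all $Z$.

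Take $0<\xi\le c_1/c_0$ so small that all $\mu_i:=\frac13+\xi\lambda_i$ are positive. Then $F+\xi F_0\ge0$, which rearranges to
\[
\sum_i\mu_i\bigl(\norm Z-\norm{w_i-Z}\bigr)\le\norm Z-\norm{x-Z}.
\]
For $y\ne0$, put $Z=y^*$ and divide by $\norm Z$. For $y=0$, both sides of the claim vanish.
\end{proof}

\paragraph{One step of the sweep.}
Here $z$ is the old position of the cluster, slightly inside a half-space, and $z^\pm$ are its two possible new positions.

\begin{lem}[Forward step]\label{lem:step}
Let $P$ be anchored at $a$ and let $\bar z$ lie on the boundary of $H_a$. Let $z=\bar z+\tau a/\norm a$ and $z^\pm=\bar z\pm\delta t$, where $\norm t=1$, $\tau>0$ and $12\tau^2\le\delta\le1$. Suppose that $a,\bar z,z,z^+,z^-$ have norms in $[\frac12,2]$. Then
\[
\frac{V_P(z^+)+V_P(z^-)}2\le V_P(z)+\frac{12\tau^2}\delta V_P(a)+9\eps.
\]
\end{lem}

\begin{proof}
Fix $Z\in H_a$ and let $A:=\frac12(\norm{z^+-Z}+\norm{z^--Z})$. The triangle inequality gives $A\ge\delta$ and $A\ge\norm{\bar z-Z}$. Hence $\norm Z\le2+A\le3A/\delta$. Since $\ip{\bar z-Z}a\le0$, we have $\norm{z-Z}^2\le\norm{\bar z-Z}^2+\tau^2\le A^2+\tau^2$. Therefore
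\[
\norm{z-Z}-A\le\frac{\tau^2}{2A}\le\frac{3\tau^2}{2\delta\norm Z}.
\]
Also $\norm Z^2-\norm{a-Z}^2\ge\norm a^2\ge\frac14$, so $\norm Z-\norm{a-Z}\ge1/(8\norm Z)$. Combining the two estimates and dividing by $\norm Z$ gives
\begin{equation}\label{eq:pointwise}
\frac{g_y(z^+)+g_y(z^-)}2\le g_y(z)+\frac{12\tau^2}\delta g_y(a)
\end{equation}
for $y=Z^*$. This is trivial for $y=0$, so it holds for all $y\in B_a$.

Let $\hat Y$ be the point of $B_a=B(P)$ nearest to $Y_P$. Then $\E\norm{Y_P-\hat Y}\le\eps/(2\norm a)\le\eps$. By~\eqref{eq:g},
\[
\bigl|\E[g_{\hat Y}(u)]-V_P(u)\bigr|\le3\eps\qquad\text{whenever }0<\norm u\le2.
\]
Take expectations in~\eqref{eq:pointwise} with $y=\hat Y$, and use $12\tau^2/\delta\le1$.
\end{proof}

\paragraph{The geometry of a round.}
Fix $\beta:=10^{-5}$. Call $x$ a \emph{tip} of $P$ if $x$ is a positive multiple of $e(\beta)$ or of $e(-\beta)$, and $x\in P^*\subseteq x+W$. Since $x\in W$, a profile is anchored at its tip. Each round moves the tip from one of these two rays to the other, so its direction does not drift.

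We describe the round that starts at $x=e(\beta)$. Set $\varphi_0=\varphi_1:=39\beta$ and $\varphi_2:=79\beta$. Let $w_0,w_1,w_2$ be the triangle with centroid $x$ and
\[
w_1-w_0=-\beta^2\,t(\varphi_1),\qquad w_2-w_0=\beta^2\,t(\varphi_2).
\]
It is non-degenerate because $0<\varphi_2-\varphi_1<\pi$. After the triangle step, $P^*$ will be contained in
\[
T:=(x+W)\cup\{w_0,w_1,w_2\}.
\]

Fix one of the three pairs $(w,\varphi)=(w_i,\varphi_i)$. Define a radius and a pivot by
\[
R:=\frac{-\ip w{t(-\beta)}}{1-\cos(\varphi+\beta)},\qquad o:=w-R\,t(\varphi).
\]
For $\theta\in[-\beta,\varphi]$, let
\[
\gamma(\theta):=o+R\,t(\theta),\qquad
H(\theta):=\{Z\in\R^d:\ip{Z-o}{e(\theta)}\ge0\},\qquad
a(\theta):=\ip o{e(\theta)}\,e(\theta).
\]
The circular arc $\gamma$ runs from $\gamma(\varphi)=w$ to $b:=\gamma(-\beta)$. Both $\gamma(\theta)$ and $a(\theta)$ lie on the boundary of $H(\theta)$. Let $S$ be the set of all points $\gamma(\theta)$, $a(\theta)$ and $2\gamma(\theta)-a(\theta)$ for $\theta\in[-\beta,\varphi]$.

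\begin{lem}[Geometry of the sweep]\label{lem:geometry}
For each of the three pairs and all $\theta\in[-\beta,\varphi]$:
\begin{enumerate}[label=(\roman*)]
\item $R\ge10$, and the arc length $L:=R(\varphi+\beta)$ lies in $[\frac1{25},\frac19]$.
\item $H(\theta)=H_{a(\theta)}$, and $b$ is a positive multiple of $e(-\beta)$.
\item $S\subseteq b+W$, and all points of $S$ are within distance $\frac18$ of $e_1$.
\item $T\subseteq b+W$ and $T\subseteq H(\theta)$.
\end{enumerate}
\end{lem}

The proof is a direct calculation and appears in Appendix~\ref{sec:appendix}.

\begin{lem}[Sweep]\label{lem:sweep}
Let $0<\eta\le10^{-3}$, $J:=\lceil8\eta^{-9}\rceil$, and let $m\ge1$ be an integer. Suppose that $P^*\subseteq T$ and that $P$ has at least $2\cdot4^Jm$ agents at $w$. Let $v>0$ satisfy $v\ge\max\{V_P(w),J^2\eps\}$. Then there is a profile $P'$ with a tip $x'$ that holds at least $m$ agents and satisfies
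\[
V_{P'}(x')\le(1+200\eta)\,v.
\]
\end{lem}

\begin{proof}
Let $x':=b-9\eta\,e(-\beta)$. By Lemma~\ref{lem:geometry}, $x'$ is a positive multiple of $e(-\beta)$ within distance $\frac17$ of $e_1$. Since $\frac17<\frac1{3\sqrt2}$, we have $x'+W\subseteq\frac23e_1+W$. So Lemma~\ref{lem:basic}(iv) applies to every profile whose inverted reports lie in $x'+W$. Since $9\sin(\frac\pi4-\beta)>6$, we also have:
\begin{equation}\label{eq:margin}
\text{every point of $\R^2$ within distance $6\eta$ of $b+W$ lies in $x'+W$.}
\end{equation}

\emph{The invariants.}
Set $\Delta:=(\varphi+\beta)/J$, $\theta_j:=\varphi-j\Delta$ and $\delta:=J^{-2/3}$. Our choice of $J$ gives
\begin{equation}\label{eq:J}
R\Delta\le\frac1{9J},\qquad\delta+\frac2J\le\eta,\qquad\frac{12}{J^2}\le\delta,\qquad(57+\eta^{-2})J^{-4/3}\le\frac\eta J.
\end{equation}
For $j=0,\dots,J$ we construct a profile $P_j$ and a point $z_j=o+r_j\,t(\theta_j)$. We measure the sideways deviation by $s_j:=r_j-R\cos^j\Delta$, and use the potential
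\[
\Phi_j:=V_{P_j}(z_j)+v\,s_j^2/\eta^2.
\]
We maintain three invariants:
\begin{enumerate}[label=(\alph*)]
\item $P_j$ has at least $2\cdot4^{J-j}m$ agents at $z_j$.
\item $P_j^*\subseteq x'+W$, and $P_j^*\subseteq H(\theta')$ for all $\theta'\in[-\beta,\theta_j]$.
\item $|s_j|\le2\eta$ and $\Phi_j\le(1+j\eta/J)\,v$.
\end{enumerate}
They hold for $P_0:=P$ and $r_0:=R$ by the hypotheses, Lemma~\ref{lem:geometry}(iv) and~\eqref{eq:margin}. Since $1-\cos^j\Delta\le J\Delta^2/2$, invariant (c) implies
\begin{equation}\label{eq:r}
|r_j-R|\le2\eta+1/J.
\end{equation}

\emph{The split.}
Let $j<J$, and write $\theta:=\theta_{j+1}$ and $a:=a(\theta)$. The projection of $z_j$ to the boundary of $H(\theta)$ is $\bar z:=o+r_j\cos\Delta\;t(\theta)$. We have $z_j=\bar z+\tau e(\theta)$, where $\tau:=r_j\sin\Delta\in(0,1/J]$.

Divide the agents at $z_j$ as evenly as possible among the four points
\[
z^+:=\bar z+\delta\,t(\theta),\qquad z^-:=\bar z-\delta\,t(\theta),\qquad a,\qquad q:=2z_j-a.
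\]
Call the result $P_{j+1}$. We will choose $z_{j+1}\in\{z^+,z^-\}$, so (a) holds.

\emph{Containment.}
By~\eqref{eq:J} and~\eqref{eq:r}, $\norm{z_j-\gamma(\theta)}\le2\eta+2/J$. The same bound holds for the projection $\bar z$. Hence $z_j$, $\bar z$ and $z^\pm$ are within $3\eta$ of $\gamma(\theta)$, and $q$ is within $6\eta$ of $2\gamma(\theta)-a$. So these points and $a$ are all within $6\eta$ of $S$. By Lemma~\ref{lem:geometry}(iii) and~\eqref{eq:margin}, they lie in $x'+W$ and within $\frac17$ of $e_1$.

Write any of the four new points as $o+\lambda\,e(\theta)+\mu\,t(\theta)$. Then $\lambda\in\{0,2\tau\}$. Also $\mu\ge R-1>0$, because the point is within distance $1$ of $\gamma(\theta)$. For $\theta'\in[-\beta,\theta]$ we get
\[
\ip{\lambda e(\theta)+\mu t(\theta)}{e(\theta')}=\lambda\cos(\theta-\theta')+\mu\sin(\theta-\theta')\ge0.
\]
This proves (b). In particular, $P_{j+1}$ is anchored at $a$.

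\emph{The potential.}
Write $V:=V_{P_{j+1}}$. By Lemma~\ref{lem:basic}(ii), $V(z_j)\le V_{P_j}(z_j)\le2v$. By Lemma~\ref{lem:basic}(iv), $V(q)\ge0$. As $z_j$ is the midpoint of $a$ and $q$, concavity gives
\[
V(a)\le2V(z_j)-V(q)\le4v.
\]
Now apply Lemma~\ref{lem:step}. Using $\tau^2/\delta\le J^{-4/3}$ and $\eps\le J^{-2}v$, we obtain
\[
\frac{V(z^+)+V(z^-)}2\le V_{P_j}(z_j)+57J^{-4/3}v.
\]
The choice $z_{j+1}=z^\pm$ gives $s_{j+1}=s_j\cos\Delta\pm\delta$, so the average of the two values of $s_{j+1}^2$ is at most $s_j^2+\delta^2$. For the better choice, therefore,
\[
\Phi_{j+1}\le\Phi_j+(57+\eta^{-2})J^{-4/3}v\le\Phi_j+\eta v/J.
\]
Lemma~\ref{lem:basic}(iv) gives $V(z_{j+1})\ge0$, so $s_{j+1}^2\le\eta^2\Phi_{j+1}/v\le2\eta^2$. This proves (c).

\emph{Moving to the new tip.}
After $J$ steps, $V_{P_J}(z_J)\le(1+\eta)v$ and $z_J\in x'+W$. By~\eqref{eq:r}, $\norm{z_J-b}\le3\eta$, so $\norm{z_J-x'}\le12\eta$. The point
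\[
q':=x'+\frac{z_J-x'}{100\eta}
\]
lies in $x'+W$, within distance $\frac17+0.12<\frac13$ of $e_1$.

Divide the agents at $z_J$ as evenly as possible between $x'$ and $q'$, and call the result $P'$. Then $x'$ is a tip of $P'$ with at least $m$ agents, and $V_{P'}(q')\ge0$. Since $z_J=(1-100\eta)x'+100\eta\,q'$, Lemma~\ref{lem:basic}(i) and (ii) give
\[
(1-100\eta)\,V_{P'}(x')\le V_{P'}(z_J)\le(1+\eta)v.
\]
Finally, $(1+\eta)/(1-100\eta)\le1+200\eta$ for $\eta\le10^{-3}$.
\end{proof}

\paragraph{Proving Theorem~\ref{thm:lb}.}
We first combine the triangle step with the sweep.

\begin{lem}[One round]\label{lem:round}
There are absolute constants $\rho\in(0,1)$, $C_0\ge2$ and an integer $K\ge2$ with the following property. Suppose that $P$ has a tip $x$ with at least $Km$ agents, where $m\ge1$ is an integer, and that $v>0$ satisfies $v\ge\max\{V_P(x),C_0\eps\}$. Then some profile $P'$ has a tip $x'$ with at least $m$ agents and $V_{P'}(x')\le\rho v$.
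\end{lem}

\begin{proof}
Let $\xi$ and $\mu_i$ be given by Lemma~\ref{lem:triangle} for our fixed triangle. Put $\rho_0:=\frac{1+\xi/2}{1+\xi}\in(\frac12,1)$. Fix $\eta\in(0,10^{-3}]$ with $\rho:=(1+200\eta)\rho_0<1$. Take $J$ as in Lemma~\ref{lem:sweep}, and set $K:=6\cdot4^J$ and $C_0:=2J^2$.

Rescaling space and reflecting the second coordinate preserve strategyproofness, overshoot, tips and the values~\eqref{eq:V}. So we may assume $x=e(\beta)$.

Divide the agents at $x$ as evenly as possible among $w_0,w_1,w_2$. This gives a profile $Q$ with $Q^*\subseteq T$ and at least $2\cdot4^Jm$ agents at each $w_i$. By Lemma~\ref{lem:triangle}, Lemma~\ref{lem:basic}(ii) and $\eps\le v/2$,
\[
\sum_i\mu_iV_Q(w_i)\le V_Q(x)+\xi\eps\le(1+\xi/2)\,v.
\]
The weights are positive and sum to $1+\xi$, so $V_Q(w_i)\le\rho_0v$ for some $i$. Since $\rho_0v\ge v/2\ge J^2\eps$, we can apply Lemma~\ref{lem:sweep} to $Q$ and $w_i$, with $\rho_0v$ in place of $v$.
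\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $k:=\lfloor\log_K(n-1)\rfloor$ and $v_i:=\max\{2\rho^i,C_0\eps\}$. We claim that for each $i=0,\dots,k$, some profile $P$ has a tip $x$ with at least $K^{k-i}$ agents and $V_P(x)\le v_i$.

For $i=0$, put agents $2,\dots,n$ at $e(\beta)$ and use Lemma~\ref{lem:basic}(i). The inductive step is Lemma~\ref{lem:round}, because $\rho v_i\le v_{i+1}$.

A profile is anchored at its tip, so Lemma~\ref{lem:basic}(iii) gives
\[
\ante(M)\ge2-2v_k\ge2-2C_0\eps-4\rho^k.
\]
Let $c:=\ln(1/\rho)/\ln K$. Since $K^{k+1}\ge n$, we have $\rho^{k+1}\le n^{-c}$. The theorem follows with $C:=\max\{2C_0,4/\rho\}$.
\end{proof}

\section{Upper bounds}\label{sec:ub}

\subsection{Warmup: the dependence on overshoot is tight in $\R^2$}

We use the following result of~\cite{BT26}: for any number of agents in $\R^2$, RRC is strategyproof in expectation and has ex-ante ratio at most $1.598$.

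\begin{cor}\label{cor:tradeoff}
Let $\alpha(\eps):=\sup_n\inf_M\ante(M)$, where $M$ ranges over the $n$-agent mechanisms in $\R^2$ that are strategyproof in expectation and have overshoot at most $\eps$. For $0\le\eps\le\sqrt2-1$,
\[
2-C\eps\le\alpha(\eps)\le2-0.97\eps.
\]
\end{cor}

\begin{proof}
The lower bound is Theorem~\ref{thm:lb} with $n\to\infty$.

For any orthogonal axes, the bounding box of $P$ lies in a square circumscribed about $B(P)$. Hence RRC has overshoot at most $\sqrt2-1$. Run RRC with probability $p:=\eps/(\sqrt2-1)$, and follow agent $1$ otherwise. This lottery is strategyproof in expectation and has overshoot at most $\eps$. Its ex-ante ratio is at most $2(1-p)+1.598p\le2-0.97\eps$.
\end{proof}

\subsection{The Power-Weighted Dictator mechanism}

Fix $\nu\in(0,\frac12)$, and set $\kappa:=\frac13n^{-1/(1+\nu)}$ and $\zeta:=\frac23(1-2\nu)$.

\begin{algorithm}[H]
\caption{Power-Weighted Dictator}\label{alg:pwd}
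\begin{algorithmic}[1]
\REQUIRE Reports $p_1,\dots,p_n\in\R^d$
\STATE $\ell_i\gets\norm{p_i-p_1}$ for $i\ge2$, and $N\gets\bigl(\sum_{i\ge2}\ell_i^{1+\nu}\bigr)^{1/(1+\nu)}$
\STATE $\lambda_i\gets\kappa\,(\ell_i/N)^\nu$ for $i\ge2$ \hfill (all $\lambda_i$ are $0$ if $N=0$)
\STATE Let $X_i$ be $(p_1+p_i)/2$ with probability $\zeta$, and $p_i$ otherwise
\RETURN $X_i$ with probability $\lambda_i$ for each $i\ge2$, and $p_1$ with the remaining probability
\end{algorithmic}
\end{algorithm}

H\"older's inequality gives $\sum_i\ell_i^\nu\le n^{1/(1+\nu)}N^\nu$. Together with the definition of $N$, this yields
\begin{equation}\label{eq:weights}
\sum_{i\ge2}\lambda_i\le\frac13,\qquad\sum_{i\ge2}\lambda_i\ell_i=\kappa N.
\end{equation}
So the mechanism is well defined. Its output always lies in the convex hull of the reports.

\begin{thm}\label{thm:ub}
For all $n\ge2$, $d\ge1$ and $\nu\in(0,\frac12)$, Algorithm~\ref{alg:pwd} is strategyproof in expectation, and its ex-ante and ex-post ratios are at most
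\[
2-\frac{1-2\nu}{36}\,n^{-2/(2+\nu)}.
\]
For $n\ge8$ and $\nu=\frac12-\frac1{\ln n}$, this is at most $2-\dfrac{n^{-4/5}}{27\ln n}$.
\end{thm}

The first statement is proved in the next two lemmas. The second follows from it, because this choice of $\nu$ gives $\frac2{2+\nu}\le\frac45+\frac{0.4}{\ln n}$, and $18e^{0.4}<27$.

\begin{lem}
Algorithm~\ref{alg:pwd} is strategyproof in expectation.
\end{lem}

\begin{proof}
\emph{Agent $1$.} By~\eqref{eq:weights}, her truthful cost is $(1-\zeta/2)\kappa N$. Suppose that she reports a point at distance $s$ from $p_1$, and mark the resulting quantities with a tilde. With probability at least $\frac23$ she pays $s$. When agent $i\ge2$ is selected, she pays at least $(1-\zeta/2)\tilde\ell_i-s$ in expectation. Her cost is therefore at least $s/3+(1-\zeta/2)\kappa\tilde N$. Each $\ell_i$ changes by at most $s$, so
\[
\kappa\tilde N\ge\kappa N-\kappa n^{1/(1+\nu)}s=\kappa N-s/3.
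\]
Thus the misreport does not help her.

\emph{Agent $k\ge2$.} Let $u:=\ell_k$. Suppose that she reports $\tilde p$, and let $\tilde u:=\norm{\tilde p-p_1}$. Let $\tilde X$ be the corresponding version of $X_k$, and define
\[
c_i:=\E\norm{p_k-X_i}-u,\qquad\tilde c:=\E\norm{p_k-\tilde X}-u.
\]
Her truthful cost is $u+\sum_i\lambda_ic_i$. We have $|c_i|\le\ell_i$ and $c_k=-(1-\zeta/2)u$. The misreport moves her endpoint away from her by $\norm{\tilde p-p_k}$, and moves her midpoint by half this amount. Hence
\begin{equation}\label{eq:own}
\tilde c-c_k\ge\Bigl(1-\frac{3\zeta}2\Bigr)\norm{\tilde p-p_k}\ge2\nu|\tilde u-u|.
\end{equation}

If all the other agents report $p_1$, we may regard her weight as the constant $\kappa$, even when she reports $p_1$. In this case~\eqref{eq:own} finishes the proof.

Otherwise, view $N$ and the weights as continuous functions of her reported distance $r\ge0$. For $r>0$ we have $N'(r)=(r/N)^\nu=\lambda_k(r)/\kappa$. Differentiating the weights and using~\eqref{eq:weights},
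\begin{align}
r\lambda_k'(r)&=\nu\lambda_k(r)\bigl(1-(r/N)^{1+\nu}\bigr)\in[0,\nu\lambda_k(r)],\label{eq:d1}\\
\sum_{i\ne k}\ell_i|\lambda_i'(r)|&=\frac{\nu N'(r)}N\sum_{i\ne k}\ell_i\lambda_i(r)\le\nu\lambda_k(r).\label{eq:d2}
\end{align}
The misreport changes her cost by $A_1+A_2$, where
\[
A_1:=\lambda_k(\tilde u)(\tilde c-c_k)+\bigl(\lambda_k(\tilde u)-\lambda_k(u)\bigr)c_k,\qquad
A_2:=\sum_{i\ne k}\bigl(\lambda_i(\tilde u)-\lambda_i(u)\bigr)c_i.
\]
Let $\bar\lambda:=\lambda_k(\max\{u,\tilde u\})$. Since $\lambda_k$ is nondecreasing, integrating~\eqref{eq:d2} gives $A_2\ge-\nu\bar\lambda|\tilde u-u|$.

If $\tilde u\ge u$, then~\eqref{eq:own}, \eqref{eq:d1} and $c_k\ge-u$ give
\[
A_1\ge2\nu\bar\lambda(\tilde u-u)-\int_u^{\tilde u}r\lambda_k'(r)\,dr\ge\nu\bar\lambda(\tilde u-u).
\]
If $\tilde u<u$, then both $\tilde c-c_k$ and $-c_k$ are at least $2\nu(u-\tilde u)$. Their coefficients in $A_1$ are nonnegative and sum to $\bar\lambda$, so $A_1\ge2\nu\bar\lambda(u-\tilde u)$. In both cases $A_1+A_2\ge0$.
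\end{proof}

\begin{lem}
The ex-post ratio of Algorithm~\ref{alg:pwd} is at most $2-\frac{1-2\nu}{36}n^{-2/(2+\nu)}$.
\end{lem}

\begin{proof}
Normalize $B(P)$ to be the unit ball centered at the origin. By the parallelogram law, $\norm{(p_1+p_i)/2}^2\le1-\ell_i^2/4$, so this midpoint has norm at most $1-\ell_i^2/8$. Therefore
\[
\E\bigl[\max_i\norm{Y_P-p_i}\bigr]\le1+\E\norm{Y_P}\le2-\frac\zeta8\sum_{i\ge2}\lambda_i\ell_i^2.
\]
Let $Q:=(\sum_i\ell_i^{2+\nu})^{1/(2+\nu)}$. Then $Q\ge\max_i\ell_i\ge\OPT(P)=1$. By H\"older's inequality, $N\le n^{1/((1+\nu)(2+\nu))}Q$. Hence
\[
\sum_{i\ge2}\lambda_i\ell_i^2=\frac{\kappa Q^{2+\nu}}{N^\nu}
\ge\frac13\,n^{-\frac1{1+\nu}-\frac\nu{(1+\nu)(2+\nu)}}
=\frac13\,n^{-\frac2{2+\nu}}.
\]
The claim follows since $\zeta/24=(1-2\nu)/36$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Barak and Talgam-Cohen observe that their high-dimensional bound screens out candidate planar mechanisms whose guarantees would extend to all dimensions. Theorem~\ref{thm:lb} gives a test that applies in the plane itself. For example, consider any lottery over the reports, their averages and the optimal center, with arbitrary report-dependent probabilities. It cannot be both strategyproof in expectation and $(2-\Omega(1))$-approximate for all $n$.

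Our results do not narrow the interval $[1.09,1.598]$ for the planar ex-ante ratio when the overshoot is unrestricted. Our constants are far too weak for that purpose, and it would be interesting to find the exact tradeoff in Corollary~\ref{cor:tradeoff}. For mechanisms that stay in the ball, the true exponent of $n$ lies between a tiny positive constant and $4/5$, and we do not know its value.

Finally, staying in the ball is sufficient, but not necessary, for being a $2$-approximation in every realization. We do not know whether this weaker guarantee is compatible with an ex-ante ratio of $2-\Omega(1)$ in the plane.

\appendix
\section{Missing analysis from Section~\ref{sec:lb}}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Two sides of the triangle have length $\beta^2$, so $\norm{w_i-x}\le\beta^2$ for all $i$.

(i) Write $\varphi+\beta=k\beta$, where $k\in\{40,80\}$. Since $-\ip x{t(-\beta)}=\sin2\beta$, the numerator of $R$ is within $1\%$ of $2\beta$. The denominator is within $1\%$ of $k^2\beta^2/2$. So $R$ is within $3\%$ of $4/(k^2\beta)\in\{250,62.5\}$, and $L$ is within $3\%$ of $4/k\in\{\frac1{10},\frac1{20}\}$.

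(ii) By (i),
\begin{equation}\label{eq:near}
\norm{\gamma(\theta)-e_1}\le L+\norm{w-e_1}\le\tfrac19+2\beta.
\end{equation}
Let $h(\theta):=\ip o{e(\theta)}=\ip{\gamma(\theta)}{e(\theta)}$. Since $|\theta|\le80\beta$, \eqref{eq:near} gives $h(\theta)\in[\frac12,2]$. In particular $h(\theta)>0$, and so $H(\theta)=H_{a(\theta)}$.

Next let $\sigma(\theta):=\ip{\gamma(\theta)}{t(\theta)}=R+\ip o{t(\theta)}$, so that $\gamma(\theta)=a(\theta)+\sigma(\theta)t(\theta)$. By the definition of $R$,
\[
\sigma(-\beta)=R+\ip w{t(-\beta)}-R\cos(\varphi+\beta)=0.
\]
Thus $b=h(-\beta)\,e(-\beta)$.

(iii) Since $\sigma'=h$, we have $0\le\sigma(\theta)\le2(\theta+\beta)\le160\beta$. The points $a(\theta)$ and $2\gamma(\theta)-a(\theta)$ are at distance $\sigma(\theta)$ from $\gamma(\theta)$. By~\eqref{eq:near}, all of $S$ is within $\frac19+162\beta<\frac18$ of $e_1$.

Put $\lambda:=R(\theta+\beta)$. The vector $\gamma(\theta)-b=R\int_{-\beta}^\theta e(\theta')\,d\theta'$ is within $80\beta\lambda$ of $\lambda e_1$. The wedge $W$ contains the disc of radius $\lambda/\sqrt2$ about $\lambda e_1$. Consequently,
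\begin{equation}\label{eq:disc}
b+W\text{ contains the disc of radius }R(\theta+\beta)/2\text{ about }\gamma(\theta).
\end{equation}
As $R\ge10$, this radius is at least $\sigma(\theta)$. Hence $S\subseteq b+W$.

(iv) For $\theta=\varphi$, the disc in~\eqref{eq:disc} has center $w$ and radius $L/2\ge\frac1{50}$. It therefore contains $x,w_0,w_1,w_2$. Since $W+W=W$, we get $T\subseteq b+W$. Since $e(-\beta)\in W$ and $b$ lies on the boundary of $H(-\beta)$, we also get $T\subseteq H(-\beta)$.

Now consider $H(\varphi)=\{Z:\ip{Z-w}{e(\varphi)}\ge0\}$. By construction,
\begin{align*}
\ip{w_1-w_0}{e(\varphi_1)}&=0,&\ip{w_2-w_0}{e(\varphi_1)}&=\beta^2\sin40\beta>0,\\
\ip{w_2-w_0}{e(\varphi_2)}&=0,&\ip{w_1-w_0}{e(\varphi_2)}&=\beta^2\sin40\beta>0.
\end{align*}
So each $w_i$ minimizes $\ip{\cdot}{e(\varphi_i)}$ over the triangle. Thus $H(\varphi)$ contains the triangle, including $x$. It also contains $x+W$, because $e(\varphi)\in W$.

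Finally, for $\theta\in[-\beta,\varphi]$ the vector $e(\theta)$ is a nonnegative combination of $e(-\beta)$ and $e(\varphi)$. Hence $T\subseteq H(-\beta)\cap H(\varphi)\subseteq H(\theta)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AFPT10} N.~Alon, M.~Feldman, A.~D. Procaccia and M.~Tennenholtz. Strategyproof approximation of the minimax on networks. \emph{Mathematics of Operations Research} 35(3):513--526, 2010.

\bibitem{BGS24} E.~Balkanski, V.~Gkatzelis and G.~Shahkarami. Randomized strategic facility location with predictions. arXiv:2409.07142, 2024.

\bibitem{BT26} Z.~Barak and I.~Talgam-Cohen. Ex-ante versus ex-post: Egalitarian facility location mechanism design. arXiv:2608.14499, 2026.

\bibitem{GKSS26} R.~Gomes, S.~Klumper, G.~Sch\"afer and J.~Schl\"oter. Improved lower bounds and output augmentation for facility location mechanisms. arXiv:2607.20196, 2026.

\bibitem{HI26} J.~Hastings and M.~Ivkov. Maximum-cost strategic facility location: The limits of randomization. arXiv:2608.16019, 2026.

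\bibitem{KS06} R.~V. Kohn and S.~Serfaty. A deterministic-control-based approach to motion by curvature. \emph{Communications on Pure and Applied Mathematics} 59(3):344--407, 2006.

\bibitem{LSWZ10} P.~Lu, X.~Sun, Y.~Wang and Z.~A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In \emph{EC}, pages 315--324, 2010.

\bibitem{NPS26} K.~T. Nguyen, L.~Perotin and B.~Simon. Strategic facility location in Euclidean spaces. arXiv:2609.05132, 2026.

\bibitem{PSS92} H.~Peters, H.~van der Stel and T.~Storcken. Pareto optimality, anonymity, and strategy-proofness in location problems. \emph{International Journal of Game Theory} 21:221--235, 1992.

\bibitem{PT13} A.~D. Procaccia and M.~Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation} 1(4), 2013.

\bibitem{Spe77} J.~Spencer. Balancing games. \emph{Journal of Combinatorial Theory, Series B} 23(1):68--74, 1977.

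\bibitem{TYZ20} P.~Tang, D.~Yu and S.~Zhao. Characterization of group-strategyproof mechanisms for facility location in strictly convex space. In \emph{EC}, pages 133--157, 2020.
\end{thebibliography}

\end{document}
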